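\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tP}{\tilde P}
\newcommand{\tQ}{\tilde Q}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{Matching with Many Trade-offs:}\\
Mutual Information as the Shadow Cost of Unobserved Characteristics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard empirical model of matching with transfers, the observed
matching maximizes expected surplus minus a multiple $\sigma$ of mutual
information. This formula is derived from separable Gumbel taste shocks. We
show that it holds in markets that have no taste shocks at all. We take $N$ men
and $N$ women with many independent characteristics, each of which interacts
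with its counterpart in an essentially arbitrary way, and we match them
optimally. If the analyst observes one characteristic, the observed matching and
social welfare converge to those of the logit model, whatever the distributions
of the others. The parameter $\sigma$ is no longer free: it is the value at
which the mutual informations of all characteristics add up to $\log N$. More
generally, we find the limit of the observed matching when observed types are
arbitrary functions of all characteristics. It is an entropic optimal transport
plan for the true surplus plus an explicit term of rank one. With identical
discrete characteristics, the logit regime ends at a critical market size,
beyond which the homogeneous model applies.

\medskip\noindent
{\footnotesize\textbf{Keywords}: matching, logit, separability, optimal
transport, universality.}

\noindent{\footnotesize\textbf{JEL codes}: C78, C35, D61.}
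\end{abstract}

\section*{Introduction}

\begin{quote}
I am no longer surprised at your knowing \emph{only} six accomplished women. I
rather wonder now at your knowing \emph{any}.

Jane Austen, \emph{Pride and Prejudice} (1813).
\end{quote}

Since Becker (1973), economists have described a frictionless marriage market as
the solution of an assignment problem. Taking this description to the data
requires an account of what the partners see and the analyst does not. The usual
account is that of Choo and Siow (2006). Galichon and Salani\'e (2009) showed
that it has a compact form: the distribution $\pi$ of the observed types of the
partners maximizes
\begin{equation*}
E_\pi\Phi(X,Y)-\sigma I(\pi), \tag{$*$}
\end{equation*}
where $\Phi$ is the observable surplus and $I$ is mutual information.
Identification, estimation and computation all follow from this formula.

Its derivation needs two assumptions. Unobserved characteristics of the two
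partners must not interact (separability), and their effects must have Gumbel
distributions. The first is at odds with the reason for studying
multidimensional matching in the first place. If incomes are complementary and
so are educations, then an analyst who has no data on incomes already faces a
nonseparable model. The same goes for religion, health, tastes and every other
characteristic that is missing from the data.

This paper starts from such characteristics. Each of $N$ men and $N$ women has a
long list of them. The surplus of a match is the sum of one term per
characteristic. Nothing else is added, and the matching is the exact solution of
the assignment problem. We ask what an analyst sees.

If the analyst observes one characteristic, independent of the others, then the
answer is ($*$). The distributions of the unobserved characteristics and the
form of their interactions matter only through the number $\sigma$
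(Theorem~\ref{th:logit}). The reason is that a person who has $N$ potential
partners can be matched with at most $\log N$ units of mutual information.
Characteristics compete for this budget, and $\sigma$ is its shadow price.

Observed types may also be correlated with the unobserved characteristics, for
instance because income depends on all of them. Our main result,
Theorem~\ref{th:main}, allows them to be arbitrary functions of the whole list.
To any such analyst, the optimal matching looks like the solution of ($*$) on
full types, after a correction of rank one has been added to the surplus.
Theorem~\ref{th:regimes} shows how $\sigma$ falls as the market grows, and
locates the size at which it reaches zero.

The literature has relaxed the Gumbel assumption much further than separability.
Galichon and Salani\'e (2022) allow for any separable shocks, and then $I$ is
replaced with a function that depends on their distribution. Gualdani and Sinha
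(2023) show how little is identified if that distribution is unknown. Dupuy and
Galichon (2014) extend ($*$) to continuous types and retain separability.
Chiappori, Nguyen and Salani\'e (2019) find in simulations that logit estimates
of complementarities are robust to nonseparable shocks; see also their survey
(2026). Without transfers, Dagsvik (2000) and Menzel (2015) obtain logit
formul\ae\ from independent pair-specific shocks with Gumbel-type tails, and
their equations are the first-order conditions of an entropic transport problem
(Fahli and Galichon, 2026). In our model the tails are not assumed and the
surpluses of different pairs are far from independent: the $N\times N$ surplus
matrix may have rank of order $\log N$.

The idea that $N$ candidates buy $\log N$ units of information comes from
rate-distortion theory. Saldi, Linder and Y\"uksel (2015) and Bai, Wu and
\"Ozg\"ur (2023) develop it with two fixed margins, and Weissman and Ordentlich
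(2005) study the empirical distributions that it implies. Arguments of this kind
give total surplus to leading order, and they describe averages over all
characteristics. Their error is much larger than the entire contribution of the
one characteristic that the analyst observes. So they do not say how that
characteristic is matched, or how its matching responds to $\Phi$. To our
knowledge, neither this finer limit nor the rank-one correction has been
obtained before.

Our proof shows that, once the surplus is correctly normalized, the network of
attractive pairs looks locally like the Poisson tree that Aldous (1992, 2001)
found for assignment problems with independent entries. We need none of his
formul\ae, only the fact that this tree is the same in all of our markets. The
main new tool is a local limit theorem that holds uniformly over all groups of
men and all groups of women. Other borrowed techniques are credited where we use
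them.

Section 1 sets up the model, Section 2 states the results, and Section 3 draws
their consequences for identification. Section 4 lists what we do not prove.
Appendix A collects facts on entropic couplings, Appendix B contains the proofs,
and Appendix C gives a physical interpretation.

\medskip
\textbf{Summary of notation.} Full types are $\tx,\ty$, with distributions
$\tP,\tQ$; observed types are $x,y$, with distributions $P,Q$. The set of joint
distributions (couplings) with margins $P$ and $Q$ is $\mathcal M(P,Q)$. The
mutual information $I(\Pi)$ is the Kullback--Leibler divergence of $\Pi$ from the
product of its margins. The standard normal density is $\varphi$. Limits are
taken as $N\to\infty$, and every object may depend on $N$ unless it is called
fixed.

\section{The Assignment Problem}

\subsection{Population characteristics}

A man has a full type $\tx=(\varepsilon_0,\dots,\varepsilon_D)$ and a woman has a
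full type $\ty=(\eta_0,\dots,\eta_D)$. Each characteristic takes values in a
standard Borel space. It may be discrete or continuous, or a vector of
correlated traits.

\medskip
\textbf{Assumption (IC): Independent Characteristics.} The $N$ men and the $N$
women are drawn independently from $\tP=\bigotimes_kP_k$ and
$\tQ=\bigotimes_kQ_k$. $\blacksquare$

\medskip
The analyst observes $x=X(\tx)$ and $y=Y(\ty)$, where $X$ and $Y$ are arbitrary
measurable maps into fixed finite sets.

\subsection{Surplus of a match}

A match generates the transferable surplus
\begin{equation}
\tilde\Phi(\tx,\ty)=\Phi(x,y)+\sum_{k=0}^D\Psi_k(\varepsilon_k,\eta_k),
\end{equation}
where the $\Psi_k$ are bounded and measurable. An \emph{optimal matching} is a
permutation $\tau$ that maximizes $N^{-1}\sum_i\tilde\Phi(\tx_i,\ty_{\tau(i)})$.
We call the maximum $\mathcal W_N(\Phi)$. The \emph{observed matching}
$\hat\pi(x,y)$ is the share of couples with observed types $(x,y)$. If there are
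several optimal matchings, our results hold uniformly over them.

Our running example (YN) has $D$ yes-or-no traits. For $k\ge1$, $\varepsilon_k$
and $\eta_k$ equal $\pm1$ with equal probabilities, and
$\Psi_k=\Lambda_k\varepsilon_k\eta_k$ with assorting weights $\Lambda_k=1+k/D$.
Characteristic $0$ is education, and $\Psi_0=0$. The analyst may observe
education, or an income class that depends on education and on all the traits.

\subsection{Specifying the scale}

Given two margins, a bounded surplus $S$ and a number $\sigma>0$, we call the
maximizer of $E_\Pi S-\sigma I(\Pi)$ the \emph{entropic coupling} of $S$ at
$\sigma$. Let $I_k(\sigma)$ be the mutual information of the entropic coupling of
$\Psi_k$ in $\mathcal M(P_k,Q_k)$. Unless $\Psi_k$ is additive, this function is
continuous and strictly decreasing to zero (Appendix A). The following equation
therefore has at most one solution.

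\medskip
\textbf{Assumption (IB): Information Budget.} The number $\sigma=\sigma_N>0$
solves
\begin{equation}\label{eq:budget}
\sum_kI_k(\sigma)=\log N.\qquad\blacksquare
\end{equation}

\textbf{Assumption (ND): No Dominant characteristic.} For a fixed $\kappa$, we
have $|\Phi|\le\kappa\sigma$ and $|\Psi_k|\le\kappa\sigma$ for all $k$.
$\blacksquare$

\medskip
Together these imply that $D$ is at least of order $\log N$. There is no upper
bound on $D$.

We finally need to exclude the case in which all gains from exchanging partners
are multiples of one number. For independent draws
$\varepsilon,\varepsilon'\sim P_k$ and $\eta,\eta'\sim Q_k$, define the
cross-difference
\[
\Delta_k=\Psi_k(\varepsilon,\eta)-\Psi_k(\varepsilon,\eta')
-\Psi_k(\varepsilon',\eta)+\Psi_k(\varepsilon',\eta').
\]

\textbf{Assumption (NL): No Lattice.} Uniformly for $\theta$ in any compact
subset of $(0,\infty)$,
\[
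\frac1{\log\log N}\sum_kE\big[1-\cos(\theta\Delta_k/\sigma)\big]\to\infty.
\qquad\blacksquare
\]

This is a condition of the kind that local limit theorems require. It can be met
by a vanishing fraction of the characteristics.

In (YN), $I_k(\sigma)=z\tanh z-\log\cosh z$ with $z=\Lambda_k/\sigma$. If $\Phi$
is fixed and $(\log N)/D$ has a limit in $(0,\log2)$, then $\sigma_N$ has a
positive limit and all four assumptions hold.

\section{Solving for the Optimal Matching}

\subsection{The general limit}

We begin with the intuition. A randomly chosen couple is one of $N^2$ possible
pairs, and each pair is chosen with probability at most $1/N$. The distribution
of its full types thus has density at most $N$ with respect to
$\tP\otimes\tQ$, and its mutual information is at most $\log N$. Suppose that we
maximize $E\sum_k\Psi_k$ under this constraint on information alone. The
multiplier is $\sigma$ and the solution is $\Pi=\bigotimes_k\Pi_k$, where $\Pi_k$
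is the entropic coupling of $\Psi_k$ at $\sigma$.

The actual constraint is stronger, since it applies to each couple and not just
on average. To see what this changes, let $L_k$ be the logarithm of the density
of $\Pi_k$, and take its two-way ANOVA decomposition under $\Pi_k$:
\begin{equation}\label{eq:anova}
L_k(\varepsilon,\eta)=I_k+f_k(\varepsilon)+g_k(\eta)+r_k(\varepsilon,\eta),
\end{equation}
where $Ef_k=Eg_k=0$ and $E[r_k\mid\varepsilon]=E[r_k\mid\eta]=0$. Define
\[
F(\tx)=\sum_kf_k(\varepsilon_k),\qquad G(\ty)=\sum_kg_k(\eta_k),\qquad
V=\sum_kE_{\Pi_k}r_k^2 .
\]
The number $V$ is of order $\log N$. The index $F$ measures how hard a man is to
please: the higher it is, the more information his matches use under $\Pi$. Two
partners who are both hard to please would overspend their budget, so the market
should tilt towards pairing high $F$ with low $G$. The theorem says that this is
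the only adjustment.

\begin{theorem}[The observed matching]\label{th:main}
Assume (IC), (IB), (ND) and (NL). Let $\Pi^*$ maximize
\begin{equation}\label{eq:main}
E_{\Gamma}\left[\tilde\Phi(\tx,\ty)-\sigma\frac{F(\tx)G(\ty)}V\right]
-\sigma I(\Gamma)
\end{equation}
over $\Gamma\in\mathcal M(\tP,\tQ)$. Then for any observation maps $X$ and $Y$,
\[
\max_{x,y}\big|\hat\pi(x,y)-\Pi^*(X=x,Y=y)\big|\to0\quad\text{in probability.}
\]
\end{theorem}

The optimal matching is a permutation, chosen with no noise and no
regularization, while $\Pi^*$ has full support. Yet no classification of men and
women into finitely many types, chosen before the sample is drawn, can tell them
apart. The correction disappears in two cases of interest.

\begin{corollary}\label{cor:plain}
The term $\sigma FG/V$ can be dropped from \eqref{eq:main} if
$EF^2\,EG^2=o(V^2)$. This holds in example (YN). It also holds whenever
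$\max_k\sup|\Psi_k|=o(\sigma)$, and then (NL) is automatically satisfied.
\end{corollary}

\subsection{The logit model}

\textbf{Assumption (EX): Exogenous observed types.} $X$ depends only on
$\varepsilon_0$, $Y$ depends only on $\eta_0$, and $\Psi_0=0$. $\blacksquare$

\begin{theorem}[Logit without separability]\label{th:logit}
Assume (IC), (IB), (ND), (NL) and (EX). Let $\pi_\Phi$ attain
\[
\mathcal W(\Phi,\sigma)=\max_{\pi\in\mathcal M(P,Q)}
\big\{E_\pi\Phi-\sigma I(\pi)\big\}.
\]
Then $\hat\pi-\pi_\Phi\to0$ in probability, and
\[
\mathcal W_N(\Phi)=\mathcal W_N(0)+\mathcal W(\Phi,\sigma)+o_P(\sigma).
\]
\end{theorem}

Neither $\sigma$ nor $\mathcal W_N(0)$ depends on $\Phi$, $P$ or $Q$. The logit
model therefore gives the right counterfactuals when the observable surplus or
the margins change. The term $\sigma I(\pi)$ is the surplus on all other
characteristics that is given up in order to sort on the observed one.

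\subsection{Market size and the homogeneous limit}

Now let characteristics $1,\dots,D$ have the same fixed distributions and the
same fixed, non-additive surplus $\Psi$, with cross-difference $\Delta$. Let
$\bar I=\lim_{\sigma\to0}I_1(\sigma)\in(0,\infty]$. If these characteristics take
finitely many values, $\bar I$ is the least mutual information among the
couplings that maximize $E\Psi$.

\begin{theorem}[Three regimes]\label{th:regimes}
Assume (IC) and (EX), with identical characteristics and fixed $P$ and $Q$.

a) If $(\log N)/D\to0$, then $\sigma_N^2\sim D\,E\Delta^2/(8\log N)$, and the
conclusions of Theorem~\ref{th:logit} hold whenever $\Phi=O(\sigma_N)$.

b) Let $(\log N)/D\to\rho\in(0,\bar I)$, and suppose that $\Delta$ is not
supported on any set $a\mathbb Z$. For fixed $\Phi$, $\hat\pi$ converges in
probability to the maximizer of ($*$), where $\sigma$ solves $I_1(\sigma)=\rho$.

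c) Let $\liminf(\log N)/D>\bar I$, and suppose that the unobserved
characteristics take finitely many values. For fixed $\Phi$,
$E_{\hat\pi}\Phi\to\max_{\pi\in\mathcal M(P,Q)}E_\pi\Phi$ in probability.
\end{theorem}

Above the critical size $e^{D\bar I}$ the market can sort on everything at once,
and the observed matching is that of the homogeneous model. Below it, the
characteristics compete.

\section{Identification}

Suppose that Theorem~\ref{th:logit} applies, that $P$ and $Q$ are fixed with full
support, and that $\Phi$ is fixed and $\sigma_N\to\sigma\in(0,\infty)$. Since
$\log\pi_\Phi$ is $\Phi/\sigma$ plus an additive function, the cross-differences
of $\log\hat\pi$ converge to those of $\Phi/\sigma$. The nonparametric estimator
of complementarities in Galichon and Salani\'e (2009) is thus consistent,
although its two maintained assumptions are false.

The model adds a restriction across markets. Under Theorem~\ref{th:regimes}b, two
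markets with the same surplus and different values of $\rho$ have proportional
cross-differences, and these are larger in the larger market. Stronger observed
sorting need not mean stronger complementarities.

Welfare also differs in one respect. The separable model adds the entropies of
$P$ and $Q$ to social surplus, so that splitting a type into two identical
subtypes raises welfare. These terms are absent from Theorem~\ref{th:logit}.

Without (EX), the cross-differences of $\log\hat\pi$ also reflect sorting on
unobserved characteristics that are correlated with $x$ and $y$.
Theorem~\ref{th:main} gives the resulting omitted-variable bias exactly, through
the cell probabilities of $\Pi^*$. Within this class of markets, the assumption
that matters for the logit estimator is exogeneity, and separability plays no
role.

\section{Possible extensions and concluding remarks}

\textbf{Rates.} We prove no rate of convergence. The large parameter in our
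arguments is $\log N$, so we expect the approximation error to exceed sampling
error. In particular, the results do not validate $\sqrt N$ confidence intervals
for $\Phi/\sigma$.

\medskip
\textbf{Dependence and tails.} We allow any dependence within a characteristic
and any dependence of observed types on characteristics. We do not cover
dependence across characteristics, unbounded surpluses, or continuous
characteristics with $D=o(\log N)$. Nor do we determine the limit when (NL)
fails.

\medskip
\textbf{Single households.} Everyone is matched here. With singles, the limit
will depend on how outside options vary with the unobserved characteristics.

\appendix

\section{Facts on Entropic Couplings}

We use the following result (Csisz\'ar, 1975; R\"uschendorf and Thomsen, 1993;
see Nutz, 2022, Section 4). For bounded measurable $S$, the entropic coupling
exists and is unique. It is the only coupling whose density with respect to the
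product of the margins is $\exp(S/\sigma-a-b)$, with $a$ a bounded measurable
function of the first variable and $b$ of the second. One can choose $a$ and $b$
so that the density integrates to one in each variable, for every value of the
other.

If $|S|\le\kappa\sigma$, then $b$ oscillates by at most $2\kappa$. The logarithm
of the density thus oscillates by at most $4\kappa$ in the second variable, and
so it lies in $[-4\kappa,4\kappa]$.

Let $\Gamma$ and $\Gamma'$ be the entropic couplings of $(S,\sigma)$ and
$(S',\sigma')$ with the same margins. Additive terms have the same mean under
both, so Pinsker's inequality gives
\begin{equation}\label{eq:stab}
\|\Gamma'-\Gamma\|_1^2\le KL(\Gamma'\|\Gamma)+KL(\Gamma\|\Gamma')
=(E_{\Gamma'}-E_\Gamma)\big[S'/\sigma'-S/\sigma\big].
\end{equation}
These two bounds show that $I_k(\sigma)$ is continuous and tends to zero at
infinity. Comparing objective functions shows that it is nonincreasing. If it
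takes the same value at $\sigma\ne\sigma'$, the two couplings coincide, and then
$\Psi_k$ is additive.

From now on we assume (IC), (IB) and (ND). Let $\beta=4\kappa$ and
$\lambda=1-e^{-\beta}$. Write $K_k=e^{L_k}$, $L=\sum_kL_k$, $K=e^L$ and
$R=\sum_kr_k$, so that $|L_k|\le\beta$ and $K$ is the density of $\Pi$.
Expectation under the product of the margins is $E_\otimes$. The positive
constants $c,C$ depend only on $\kappa$ unless we say otherwise.

Let $S_k:L^2(Q_k)\to L^2(P_k)$ be the operator with kernel $K_k$. The kernel
$K_k-e^{-\beta}$ is nonnegative and integrates to $\lambda$ in each variable.
Hence $S_k$ and its adjoint have norm at most $\lambda$ on functions with mean
zero, both in $L^2$ and in the supremum norm.

\begin{lemma}\label{lem:anova}
The decomposition \eqref{eq:anova} exists, with $|f_k|,|g_k|,|r_k|\le C$ and
$Ef_k^2+Eg_k^2\le CI_k$. Moreover $v_k=E_{\Pi_k}r_k^2$ satisfies
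$cI_k\le v_k\le CI_k$. Thus $c\log N\le V\le C\log N$.
\end{lemma}

\begin{proof}
We must solve
\begin{equation}\label{eq:normal}
f_k+S_kg_k=E[L_k\mid\varepsilon]-I_k,\qquad g_k+S_k^*f_k=E[L_k\mid\eta]-I_k .
\end{equation}
A Neumann series gives a solution whose norm is at most $C$ times that of the
right-hand sides, in both norms. Since $I_k=E_\otimes[K_k\log K_k-K_k+1]$ and
$|L_k|\le\beta$, the quantities $I_k$, $E_\otimes(K_k-1)^2$ and $E_{\Pi_k}L_k^2$
are within constant factors of each other. This gives all the upper bounds.
Finally $E_\otimes L_k\le0$, and $K_k-1$ is orthogonal to additive functions
under the product measure. So
\[
I_k\le E_\otimes[(K_k-1)L_k]=E_\otimes[(K_k-1)r_k]\le C\sqrt{I_kv_k}.\qedhere
\]
\end{proof}

\section{Proofs}

In Sections B.1 to B.6 we also assume (NL). We set
\[
\ell=\log N-\tfrac12\log V,\qquad Z=(F+G)/\sqrt V .
\]
The letters $a$ and $b$ denote measurable functions of the man's type and of the
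woman's type respectively.

\subsection{A uniform local limit theorem}

\begin{lemma}\label{lem:fourier}
The operator from $L^2(\tQ)$ to $L^2(\tP)$ with kernel $Ke^{i\theta L}$ has norm
at most
\[
\exp\Big(-c\sum_kE[1-\cos(\theta\Delta_k/\sigma)]\Big).
\]
For $|\theta|\le1/\beta$, its norm is at most $\exp(-c\theta^2V)$.
\end{lemma}

\begin{proof}
The operator is a tensor product, so we consider one factor. Let $a,b$ be complex
functions with unit $L^2$ norm. Since $K_k\ge e^{-\beta}$,
\[
1-\operatorname{Re}E_{\Pi_k}[a\bar be^{i\theta L_k}]
=\tfrac12E_{\Pi_k}|ae^{i\theta L_k}-b|^2
\ge e^{-\beta}\big(1-\operatorname{Re}E_\otimes[a\bar be^{i\theta L_k}]\big).
\]
The cross-difference of $L_k$ is $\Delta_k/\sigma$. Two applications of the
Cauchy--Schwarz inequality give
$|E_\otimes[a\bar be^{i\theta L_k}]|^4\le E\cos(\theta\Delta_k/\sigma)$. The norm
of the factor is therefore at most
$1-\frac14e^{-\beta}E[1-\cos(\theta\Delta_k/\sigma)]$.

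For the second claim, use $1-\cos z\ge z^2/3$ for $|z|\le1$, together with
\begin{equation}\label{eq:delta}
E(\Delta_k/\sigma)^2=4\min_{a,b}E_\otimes(L_k-a-b)^2\ge4e^{-\beta}v_k.\qedhere
\end{equation}
\end{proof}

The next lemma says that $R$ remains Gaussian under $\Pi$ however men and women
are reweighted.

\begin{lemma}\label{lem:gauss}
For fixed $\theta$, the norm of the operator with kernel
$K\big(e^{i\theta R/\sqrt V}-e^{-\theta^2/2}\big)$ tends to zero.
\end{lemma}

\begin{proof}
Constants may depend on $\theta$ in this proof. Let
$\alpha_k=E_{\Pi_k}e^{i\theta r_k/\sqrt V}$, and let $H_k$ be the operator with
kernel $K_k(e^{i\theta r_k/\sqrt V}-\alpha_k)$. Then $\|H_k\|\le C/\sqrt V$ and
$\langle1,H_k1\rangle=0$. Since $r_k$ is bounded and has zero conditional means,
\[
\|H_k1\|\le\frac{\theta^2}{2V}\big\|E[r_k^2\mid\varepsilon]\big\|_2
\le\frac{C\sqrt{v_k}}V ,
\]
and the same bound holds for $\|H_k^*1\|$.

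Split each $L^2$ space into constants and functions with mean zero. Take a
complex $z$ with $|z|\le c\sqrt V$, for a small $c$. The diagonal blocks of
$\alpha_kS_k+zH_k$ have norms at most $1$ and $\lambda'=(1+\lambda)/2$. Its
off-diagonal blocks have norms at most $e_k=C\sqrt{v_k/V}$. Its norm is thus at
most the largest eigenvalue of
$\left(\begin{smallmatrix}1&e_k\\e_k&\lambda'\end{smallmatrix}\right)$, which is at
most $1+e_k^2/(1-\lambda')$.

As $\sum_kv_k=V$, the operator-valued polynomial
$\mathcal T(z)=\bigotimes_k(\alpha_kS_k+zH_k)$ is bounded by $C$ on the disk
$|z|\le c\sqrt V$. The Schwarz lemma, applied to its matrix elements, gives
$\|\mathcal T(1)-\mathcal T(0)\|\le C/\sqrt V$. Now $\mathcal T(1)$ has kernel
$Ke^{i\theta R/\sqrt V}$ and $\mathcal T(0)$ has kernel $K\prod_k\alpha_k$. By
Lindeberg's theorem, $\prod_k\alpha_k\to e^{-\theta^2/2}$.
\end{proof}

\begin{proposition}\label{prop:llt}
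Fix $t>0$ and a continuous real function $J$ with $z^2J(z)\to0$ as
$|z|\to\infty$. Uniformly over $|a|,|b|\le1$ and over functions $p(\tx)$,
$q(\ty)$ bounded by $t$,
\[
\sqrt V\,E_\Pi\big[ab\,J(L-\ell-p-q)\big]
=E_\Pi[ab\,\varphi(Z)]\int J+o(1).
\]
\end{proposition}

\begin{proof}
We use the classical smoothing method (Stone, 1965). Call a continuous integrable
function band-limited if its Fourier transform has compact support. If $J$ is
band-limited, the left-hand side is
\[
\frac1{2\pi}\int\hat J(\theta/\sqrt V)\,
E_\Pi\big[ab\,e^{i\theta(L-\ell-p-q)/\sqrt V}\big]\,d\theta .
\]
By (IB), $L-\ell=\frac12\log V+F+G+R$. Apply Lemma~\ref{lem:gauss} to
$ae^{i\theta F/\sqrt V}$ and $be^{i\theta G/\sqrt V}$. For fixed $\theta$, the
expectation is then $e^{-\theta^2/2}E_\Pi[ab\,e^{i\theta Z}]+o(1)$, uniformly.

By Lemma~\ref{lem:fourier}, the expectation is bounded by $e^{-c\theta^2}$ for
$|\theta|\le\sqrt V/\beta$. On the rest of the domain of integration, whose
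length is $O(\sqrt V)$, it is $o(1/V)$ by (NL). Dominated convergence and Fourier
inversion give the result.

For a general $J$, let
$J_0(z)=\sin^2z/z^2+\cos^2z/(z-\pi/2)^2$. This function is band-limited and at
least $c/(1+z^2)$. So $J/J_0$ is continuous and vanishes at infinity. Given
$\epsilon>0$, its convolution $J_1$ with a suitable Fej\'er kernel is uniformly
within $\epsilon$ of it. The functions $J^\pm=(J_1\pm\epsilon)J_0$ are
band-limited and $J^-\le J\le J^+$. By the first case, replacing $J$ with $J^-$
changes either side by at most $2\epsilon\int J_0+o(1)$.
\end{proof}

\subsection{A lower bound for pairs of large groups}

\begin{lemma}\label{lem:lower}
Fix $\delta\in(0,\frac12]$. For large $N$, all sets with $\tP(A)\ge\delta$ and
$\tQ(B)\ge\delta$ satisfy $E_\Pi[\one_{A\times B}\,\varphi(Z)]\ge\delta^C$.
\end{lemma}

\begin{proof}
We first prove a reverse hypercontractive inequality of the kind found in Mossel,
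Oleszkiewicz and Sen (2013). Take an integer $n\ge1+4e^{2\beta}$, and note that
$\psi(z)=z^n-1-n(z-1)\ge\binom n2(z-1)_+^2$ for $z\ge0$. Let
$a(\varepsilon_k),b(\eta_k)\ge0$ be bounded with mean one, and set $d_a=E|a-1|$
and $d_b=E|b-1|$. Then
\[
E_{\Pi_k}(ab)^n-1=nE_{\Pi_k}[(a-1)(b-1)]+E_{\Pi_k}\psi(ab).
\]
The first term is at least $-ne^\beta d_ad_b$. The second is at least
\[
e^{-\beta}(Ea^n\,Eb^n-1)\ge e^{-\beta}\big(E\psi(a)+E\psi(b)\big)
\ge e^{-\beta}\binom n2\frac{d_a^2+d_b^2}4 .
\]
The sum is nonnegative by the choice of $n$. By homogeneity,
$E_{\Pi_k}[ab]\ge(Ea^{1/n})^n(Eb^{1/n})^n$ for all bounded $a,b\ge0$. This
inequality passes to product measures by conditioning on one coordinate at a
time. Hence $\Pi(A\times B)\ge\delta^{2n}$.

By Lemma~\ref{lem:anova} and Bernstein's inequality, $\Pi(|Z|>z)\le2e^{-cz^2}$
for $z\le\sqrt V$. Take $z=C\sqrt{\log(1/\delta)}$ so that this is at most
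$\delta^{2n}/2$. The expectation is then at least $\varphi(z)\delta^{2n}/2$.
\end{proof}

Proposition~\ref{prop:llt} and Lemma~\ref{lem:lower} say that two large groups
cannot avoid a prescribed level of $L$. This is in the spirit of the forbidden
intersection theorem of Frankl and R\"odl (1987).

\subsection{Normalizing the surplus}

The function $\log\varphi(Z)$ is $-FG/V$ plus an additive function. The density
of $\Pi^*$ can therefore be written
\begin{equation}\label{eq:star}
K\,\varphi(Z)\exp\big(\Phi/\sigma-u(\tx)-v(\ty)\big),
\end{equation}
where $u$ has median zero.

Fix a function $h(x,y)$ with $|h|\le1$ and a number $s\in(0,1]$. We will compare
the market with a second one, which has the same agents and the observable
surplus $\Phi'=\Phi+s\sigma h$. Primes refer to this market. It satisfies the
same assumptions with $\kappa+1$ in place of $\kappa$, so what we prove for one
market also holds for the other.

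\begin{lemma}\label{lem:tight}
For fixed $t>0$, $\limsup\big[\tP(|u|>t)+\tQ(|v|>t)\big]\le Ce^{-ct}$.
\end{lemma}

\begin{proof}
From \eqref{eq:star}, $\Pi^*(u+v>t)\le e^{\kappa-t}$. Next, suppose that
$\tP(u\le t_1)\ge\delta$ and $\tQ(v\le t_2)\ge\delta$. Since $\Pi^*$ has mass one,
Lemma~\ref{lem:lower} gives, for large $N$,
\[
t_1+t_2\ge-\kappa-C\log(1/\delta).
\]
Taking $t_1=0$ bounds the lower tail of $v$. As $\tP(u\ge0)\ge\frac12$, the first
inequality gives $\tQ(v\le\kappa+\log4)\ge\frac14$. Taking $t_2=\kappa+\log4$ then
bounds the lower tail of $u$. Finally
$\tP(u>2t)\le\Pi^*(u+v>t)+\tQ(v<-t)$, and similarly for $v$.
\end{proof}

Define the normalized surplus
\[
w=L-\ell+\Phi/\sigma-u-v .
\]
It differs from $\tilde\Phi/\sigma$ by an additive function, so it has the same
optimal matchings. Also
\begin{equation}\label{eq:llr}
w'-w=sh-(u'-u)-(v'-v)=\log\frac{d\Pi^{*\prime}}{d\Pi^*}.
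\end{equation}
Let $A_t=\{|u|,|u'|\le t\}$ and $B_t=\{|v|,|v'|\le t\}$. Let $\mathcal G$ be the
countable family of functions $\one\{z>z_0\}$ and $(z-z_0)_+$ with $z_0$
rational. For both kinds, $\mu(g):=\int g(z)e^{-z}dz=e^{-z_0}$.

\begin{lemma}\label{lem:exp}
For fixed $t$ and $g\in\mathcal G$, uniformly over $|a|\le\one_{A_t}$ and
$|b|\le\one_{B_t}$,
\[
N\,E_\otimes[ab\,g(w)]=\mu(g)\,E_{\Pi^*}[ab]+o(1).
\]
\end{lemma}

\begin{proof}
With $J(z)=e^{-z}g(z)$, we have the identity
\[
Ng(w)=\sqrt V\,K\,e^{\Phi/\sigma-u-v}J(w).
\]
On each of the finitely many cells $\{X=x,Y=y\}$, the function $\Phi/\sigma$ is a
constant bounded by $\kappa$. If $g$ is continuous, vanishes near $-\infty$ and
grows at most linearly, we apply Proposition~\ref{prop:llt} on each cell and use
\eqref{eq:star}. An indicator in $\mathcal G$ lies between two such functions
$g^\pm$ with $\mu(g^+-g^-)$ arbitrarily small, which settles the remaining case.
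\end{proof}

Take $b=\one_{B_t}$ and maximize over $a$. With Lemma~\ref{lem:tight}, this shows
that the function
\[
d_g(\tx)=\one_{A_t}(\tx)\,N\int_{B_t}g(w(\tx,\ty))\,d\tQ(\ty)
\]
satisfies $\limsup E|d_g-\mu(g)|\le C\mu(g)e^{-ct}$. The same is true with the
roles of men and women exchanged.

By a diagonal argument, we can now let $t=t_N\le\log V$ tend to infinity slowly
enough that the three properties below hold. We call agents \emph{regular} if
their types lie in $A_{t_N}$ or $B_{t_N}$.

\begin{enumerate}
\item[(R1)] An agent is regular with probability $1-o(1)$.
\item[(R2)] For every $g\in\mathcal G$, $d_g\to\mu(g)$ in $L^1$, on both sides of
both markets.
\item[(R3)] The functions $\bar u=(u'-u)\one_{A_{t_N}}$ and
$\bar v=(v'-v)\one_{B_{t_N}}$ have second moments at most $C$.
\end{enumerate}

\subsection{All truncated markets have the same value}

For an integer $T\ge1$, let $M_T$ be the largest value of $\sum(w+T)$ over
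partial matchings of regular men with regular women.

\begin{proposition}\label{prop:value}
For fixed $T$, $M_T/N$ converges in probability to a constant that depends only
on $T$. In particular $(M_T'-M_T)/N\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many weights.} Join two regular agents by an edge when
$w+T>0$. Round the weight $w+T$ up to a multiple of a rational $\epsilon>0$, and
cap it at a multiple $\bar\omega$ of $\epsilon$. By (R2), this changes $M_T/N$ by
at most $\epsilon+e^{T-\bar\omega}+o(1)$ in $L^1$. It is enough to show that the
rounded value divided by $N$ has a limit that depends only on
$(T,\epsilon,\bar\omega)$.

Changing one agent changes the rounded value by at most $\bar\omega$. Its
variance is thus $O(N)$ by the Efron--Stein inequality, and we need only study its
mean.

By (R2), an agent's expected number of edges of weight $\omega$, given his or her
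type, converges in $L^1$ to a constant $\mu_\omega$. These constants depend only
on $(T,\epsilon,\bar\omega)$ and sum to $e^T$. Delete the agents whose conditional
expected degree exceeds $e^T+1$. This removes $o(N)$ agents and $o(N)$ edges in
expectation, so the $L^1$ convergence is preserved.

\emph{Step 2: counting subgraphs.} Fix a rooted tree with weighted edges. The
expected number of its labelled copies rooted at a given agent is, up to a factor
$1+o(1)$, an integral over one independent type per vertex. Integrate out the
leaves one at a time. Each conditional degree can be replaced with its limit,
because the error tends to zero in $L^1$ and all other conditional degrees are
bounded. The expected number of copies thus tends to $\prod_e\mu_{\omega(e)}$.

Now fix a connected bipartite graph that contains a cycle. Choose a spanning tree,
with $m$ edges, and one further edge $e_0$. An edge can only be present if
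$L\ge\log N-\zeta$, where $\zeta=\frac12\log V+T+\kappa+2t_N=O(\log V)$. Its
indicator is then at most $e^\zeta K/N$. The expected number of rooted copies is
therefore at most
\[
e^{m\zeta}\,E_\otimes\Big[\one\{L_{e_0}\ge\log N-\zeta\}
\prod_{e\in\text{tree}}K_e\Big].
\]
The product is a probability density, under which each characteristic follows its
own Markov chain along the tree. Let $\gamma_k$ be the joint distribution of
characteristic $k$ at the two ends of $e_0$. These ends are at least three steps
apart in the tree. The last step forgets its starting point with probability
$e^{-\beta}$. Convexity and the data processing inequality then give
$I(\gamma_k)\le\lambda I_k$. It follows that
\[
E_{\gamma_k}L_k=I(\gamma_k)-KL(\gamma_k\|\Pi_k)\le\lambda I_k .
\]
Also $E_{\gamma_k}L_k^2\le CI_k$, since $\gamma_k$ has density at most $e^\beta$.
So $L_{e_0}$ is a sum of independent bounded terms, with mean at most
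$\lambda\log N$ and variance at most $C\log N$. By Bernstein's inequality, the
expected number of copies is at most $e^{m\zeta}N^{-c}\to0$.

\emph{Step 3: neighborhoods.} The $r$-neighborhood of an agent consists of the
edges that have an endpoint at distance less than $r$ from that agent. Take a
rooted weighted tree of depth at most $r$, with $n_0$ vertices of depth less than
$r$. For a copy of this tree, let $\xi$ count the other edges that touch those
$n_0$ vertices. The copy is the $r$-neighborhood of its root exactly when
$\xi=0$.

By Step 2, the sum of $\binom\xi j$ over all copies has an expectation that tends
to $\prod_e\mu_{\omega(e)}\cdot(n_0e^T)^j/j!$. By the Bonferroni inequalities, the
expected number of copies with $\xi=0$ tends to
$\prod_e\mu_{\omega(e)}\cdot\exp(-n_0e^T)$. This is its value for the
Galton--Watson tree in which each vertex has independent
Poisson$(\mu_\omega)$ numbers of children along edges of weight $\omega$. Hence
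the $r$-neighborhood converges in total variation to that of this tree.

\emph{Step 4: the value is local.} That fractional matchings can be approximated
locally is well known (Kuhn, Moscibroda and Wattenhofer, 2006). Here is a short
argument. Delete the agents whose degree exceeds $d$, at an expected cost of at
most $2N\bar\omega(e^T+1)/d$. By linear programming duality, the value of the
remaining graph is the minimum over $p\in[0,\bar\omega]^{2N}$ of
\[
\sum_ip_i+\sum_{ij\text{ edge}}(\omega_{ij}-p_i-p_j)_+ .
\]
The domain has diameter $\bar\omega\sqrt{2N}$, and subgradients have norm at most
$(d+1)\sqrt{2N}$. Run $r$ steps of projected subgradient descent from zero, with
step size $\bar\omega/((d+1)\sqrt r)$. At the average iterate, the objective is
within $2N\bar\omega(d+1)/\sqrt r$ of its minimum (Bubeck, 2015, Theorem 3.2).

That objective is a sum over agents of a bounded function of the
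$(r+3)$-neighborhood, and the function does not depend on $N$. By Step 3, its
mean divided by $N$ has a limit that depends only on
$(T,\epsilon,\bar\omega,d,r)$. Let $r$ and then $d$ tend to infinity.
\end{proof}

\subsection{Any two large groups in the sample contain a good pair}

\begin{lemma}\label{lem:sample}
For every small fixed $\delta>0$ there is an integer $T\le C\log(1/\delta)$ with
the following property. With probability $1-o(1)$, any $\delta N$ men and any
$\delta N$ women in the sample include a pair with $w>-T$.
\end{lemma}

\begin{proof}
Call two types compatible if $w>-T$. Let $A$ and $B$ be sets of types with
probability at least $\delta/8$. By Lemma~\ref{lem:tight}, for
$t=C\log(1/\delta)$ the sets $A\cap A_t$ and $B\cap B_t$ have probability at least
$\delta/16$. By Lemma~\ref{lem:lower} and \eqref{eq:star}, their product has
$\Pi^*$-mass at least $\delta^C$. By Lemma~\ref{lem:exp}, we can then choose
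$T\le C\log(1/\delta)$ such that, for large $N$ and all such $A$ and $B$,
\begin{equation}\label{eq:many}
N\,(\tP\otimes\tQ)\big((A\times B)\cap\{w>-T\}\big)>\delta^{-2}.
\end{equation}

We pass to the sample with the method of Kleitman and Winston (1982). For a set
$U$ of sampled men, let $B(U)$ be the set of types of women who are compatible
with none of them. Let $A(U)$ be the set of types of men who are compatible with
a part of $B(U)$ of probability at most $1/(\delta^2N)$. By \eqref{eq:many}, one
of $A(U)$ and $B(U)$ has probability less than $\delta/8$.

Suppose that two groups of size at least $\delta N$ contain no compatible pair.
Start from $U=\emptyset$. As long as some man of the first group has a type
outside $A(U)$, add him to $U$. Each step lowers $\tQ(B(U))$ by more than
$1/(\delta^2N)$, so we stop with $|U|\le\delta^2N$. At that point the first group
lies in $A(U)$ and the second lies in $B(U)$.

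For a given set of indices $U$, the other men and all the women are independent
of $A(U)$ and $B(U)$. The chance that $\delta N/2$ agents on one side fall in a
set of probability less than $\delta/8$ is at most $(e/4)^{\delta N/2}$. There are
at most $(e/\delta^2)^{\delta^2N}$ sets $U$. For small $\delta$, the union bound
tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Fix a small $\delta$ and take $T$ from Lemma~\ref{lem:sample}. Let $\tau$ be any
optimal matching. By duality there are payoffs with $p_i+q_j\ge w_{ij}$ for all
pairs and equality on $\tau$. Shift them so that the $\lceil\delta N\rceil$-th
lowest payoff of a man is $-T/2$. Lemma~\ref{lem:sample}, applied to the
worst-paid men and women, shows that the $\lceil\delta N\rceil$-th lowest payoff
of a woman is at least $-T/2$.

Let $\tau_0$ consist of the couples in which both partners are regular and are
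paid at least $-T/2$. With probability $1-o(1)$, it omits at most $3\delta N$
couples.

We claim that $\tau_0$ is nearly optimal in the truncated market. Consider any
partial matching of regular agents. The agents of $\tau_0$ have nonnegative
payoffs $p_i+T/2$ and $q_j+T/2$. So the pairs formed among them contribute at most
$\sum_{\tau_0}(w+T)$. There are at most $6\delta N$ other pairs. With
$z_0=\lceil2\log(1/\delta)\rceil$, these contribute at most
\[
6\delta N(T+z_0)+\sum_{i,j\text{ regular}}(w_{ij}-z_0)_+ .
\]
By (R2) and Markov's inequality, the last sum is at most $\delta N$ with
probability at least $1-\delta-o(1)$. On that event,
\[
M_T\le\sum_{\tau_0}(w+T)+CN\delta\log(1/\delta).
\]
In the second market, $M_T'\ge\sum_{\tau_0}(w'+T)$. Subtract the two inequalities,
and use \eqref{eq:llr} and Proposition~\ref{prop:value}:
\[
\frac1N\sum_{\tau_0}(sh-\bar u-\bar v)\le C\delta\log(1/\delta)+o_P(1).
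\]
The functions $\bar u$ and $\bar v$ are bounded by $2\log V$, so their first two
sample moments are within $o_P(1)$ of their expectations. By (R3) and the
Cauchy--Schwarz inequality, restoring the omitted couples changes the left-hand
side by at most $C\sqrt\delta$. With probability at least $1-\delta-o(1)$, we thus
have
\begin{equation}\label{eq:key}
sE_{\hat\pi}h\le E\bar u+E\bar v+C\sqrt\delta .
\end{equation}

Let $\Omega=A_{t_N}\times B_{t_N}$. By (R1), it has mass $1-o(1)$ under any
coupling. Using (R3), then \eqref{eq:llr} and $-\log z\le1/z-1$,
\begin{align*}
E\bar u+E\bar v&=E_{\Pi^{*\prime}}[(\bar u+\bar v)\one_\Omega]+o(1)\\
&\le sE_{\Pi^{*\prime}}[h\one_\Omega]+\Pi^*(\Omega)-\Pi^{*\prime}(\Omega)+o(1)
=sE_{\Pi^{*\prime}}h+o(1).
\end{align*}
By \eqref{eq:stab}, $\|\Pi^{*\prime}-\Pi^*\|_1\le s$. So \eqref{eq:key} yields
\[
E_{\hat\pi}h\le E_{\Pi^*}h+s+C\sqrt\delta/s+o(1).
\]
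Let $\delta$ and then $s$ tend to zero, and take for $h$ plus or minus the
indicator of a cell. None of the probability bounds depends on the choice of
$\tau$. \qed

\subsection{Proof of Corollary \ref{cor:plain}}

By \eqref{eq:stab} and the Cauchy--Schwarz inequality, the squared distance
between the entropic couplings with and without the correction is at most
$2(EF^2\,EG^2)^{1/2}/V$. In (YN), $f_k=g_k=0$ by symmetry.

Now let $\beta_N=4\max_k\sup|\Psi_k|/\sigma\to0$, so that $|L_k|\le\beta_N$. We
have
\[
0\le E[L_k\mid\varepsilon]=\int(K_k\log K_k-K_k+1)\,dQ_k\le C\int L_k^2\,dQ_k,
\]
and similarly given $\eta$. By \eqref{eq:normal},
$Ef_k^2+Eg_k^2\le C\beta_N^2I_k$, so $EF^2+EG^2=o(V)$. Finally, for bounded
$\theta$ and large $N$ we have $|\theta\Delta_k/\sigma|\le1$. By
\eqref{eq:delta}, whose proof does not use (NL), the sum in (NL) is then at least
$c\theta^2\log N$. \qed

\subsection{Proof of Theorem \ref{th:logit}}

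Under (EX), $f_0=g_0=0$. The surplus in \eqref{eq:main} is thus $\Phi$, which
depends only on characteristic $0$, plus a function of the other characteristics.
The product of the entropic couplings of these two parts has the form given in
Appendix A, so it is $\Pi^*$. Its first factor has density
$\pi_\Phi(x,y)/(P(x)Q(y))$. The first claim follows from Theorem~\ref{th:main}.

Let $\hat\pi_s$ be the observed matching for the observable surplus $s\Phi$. The
envelope theorem gives
\[
\mathcal W_N(\Phi)-\mathcal W_N(0)=\int_0^1E_{\hat\pi_s}\Phi\,ds,\qquad
\mathcal W(\Phi,\sigma)=\int_0^1E_{\pi_{s\Phi}}\Phi\,ds .
\]
Divide by $\sigma$, apply the first claim for each $s$, and use bounded
convergence. \qed

\subsection{Proof of Theorem \ref{th:regimes}}

a) By Appendix A, (IB) has a solution for large $N$, and $\sigma_N\to\infty$. Thus
(ND) holds, and (NL) follows from Corollary~\ref{cor:plain}.

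We may assume that $\Psi$ has zero conditional means under the product measure, so
that $E_\otimes\Psi^2=E\Delta^2/4$. Write $L_1=\Psi/\sigma-a-b$, with $Eb=0$ and
$a,b=O(1/\sigma)$. Then $a=\log\int e^{\Psi/\sigma-b}\,dQ_1=O(\sigma^{-2})$, and in
turn $b=O(\sigma^{-2})$. Hence
$I_1(\sigma)=E_\otimes\Psi^2/(2\sigma^2)+O(\sigma^{-3})$, and the formula follows
from \eqref{eq:budget}.

b) Here $\sigma_N\to\sigma$, because $I_1$ is continuous and strictly decreasing.
The function $\theta\mapsto E[1-\cos(\theta\Delta)]$ is continuous and positive on
$(0,\infty)$, and $D$ is of order $\log N$. So (NL) holds, and we conclude with
Theorem~\ref{th:logit} and \eqref{eq:stab}.

c) This part is a covering argument of the kind used in information theory. Let
$\Gamma$ maximize $E\Psi$, with $I(\Gamma)=\bar I$. After subtracting optimal dual
variables, we may assume that $\Psi\le0$, with equality on the support of
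$\Gamma$. Constants may now depend on the fixed primitives.

Let $K$ now denote the density of $\Gamma^{\otimes D}$. We have $D=O(\log N)$, and
we can choose $\alpha<1$ with $\limsup D\bar I/\log N<\alpha$. By Hoeffding's
inequality, $\Gamma^{\otimes D}(K>N^\alpha)\le N^{-c}$.

Take $n\ge N^{(1+\alpha)/2}$ men and $n$ women, and give each pair the mass
$K\one\{K\le N^\alpha\}/n$. Each row sum and each column sum is within
$N^{-c}+(N^\alpha/n)^{1/2}$ of one in $L^1$. Scale down the rows, and then the
columns, whose sums exceed one. This leaves a fractional matching of expected size
$n(1-O(N^{-c}))$, supported on pairs with zero unobserved surplus. Since the graph
is bipartite, there is an integral matching at least as large. Each remaining
couple loses $O(D)$. The $n$ men and women can therefore be matched with an
expected loss of $o(n)$.

Now choose an assignment that maximizes the observable surplus, using only
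observed types. Rematch the agents within each of its cells $(x,y)$ as above.
Cells with fewer than $N^{(1+\alpha)/2}$ couples lose $o(N)$ in any case. The
resulting matching has maximal observable surplus and unobserved surplus
$-o_P(N)$. As unobserved surplus is never positive, any optimal matching has
observable surplus within $o_P(N)$ of the maximum. The sample margins converge to
$P$ and $Q$, which ends the proof. \qed

\section{Connections to Statistical Physics}

The following remarks are interpretive, and the proofs do not use them. Galichon
and Salani\'e (2009) compare $\sigma$ to a temperature. Our market is exactly
optimized, so it is at zero temperature. Yet one characteristic, viewed alone, is
in thermal equilibrium, with the others acting as a heat bath. The quantity
$\log N-\sum_kI_k(\sigma)$ is the logarithm of the number of suitable partners, to
leading order. Equation \eqref{eq:budget} sets it to zero, which is how the
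freezing temperature is found in the random energy model of Derrida (1981).

The levels of surplus available to an agent have the density $e^{-z}$ of
Lemma~\ref{lem:exp}. A Poisson process with this density keeps its shape when its
points receive independent increments; see Ruzmaikina and Aizenman (2005). The
Gumbel distribution is the distribution of its highest point. The separable model
assumes this distribution, and here it results from the competition among
characteristics.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. (1992). Asymptotics in the random assignment problem.
\emph{Probability Theory and Related Fields}, 93.

Aldous, D. (2001). The $\zeta(2)$ limit in the random assignment problem.
\emph{Random Structures and Algorithms}, 18.

Bai, Y., Wu, X., \& \"Ozg\"ur, A. (2023). Information constrained optimal
transport: From Talagrand, to Marton, to Cover. \emph{IEEE Transactions on
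Information Theory}, 69.

Becker, G. (1973). A theory of marriage: Part I. \emph{Journal of Political
Economy}, 81.

Bubeck, S. (2015). Convex optimization: Algorithms and complexity.
\emph{Foundations and Trends in Machine Learning}, 8.

Chiappori, P.-A., Nguyen, D. L., \& Salani\'e, B. (2019). Matching with random
components: Simulations. Working paper, Columbia University.

Chiappori, P.-A., Nguyen, D. L., \& Salani\'e, B. (2026). The econometrics of
matching with transferable utility: A progress report. arXiv:2604.16127.

Choo, E., \& Siow, A. (2006). Who marries whom and why. \emph{Journal of Political
Economy}, 114.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and
minimization problems. \emph{Annals of Probability}, 3.

Dagsvik, J. (2000). Aggregation in matching markets. \emph{International Economic
Review}, 41.

Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered
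systems. \emph{Physical Review B}, 24.

Dupuy, A., \& Galichon, A. (2014). Personality traits and the marriage market.
\emph{Journal of Political Economy}, 122.

Fahli, A., \& Galichon, A. (2026). Optimal transport in economics.
arXiv:2609.06277.

Frankl, P., \& R\"odl, V. (1987). Forbidden intersections. \emph{Transactions of
the American Mathematical Society}, 300.

Galichon, A., \& Salani\'e, B. (2009). Matching with trade-offs: Revealed
preferences over competing characteristics. Working paper, posted on arXiv in
2021.

Galichon, A., \& Salani\'e, B. (2022). Cupid's invisible hand: Social surplus and
identification in matching models. \emph{Review of Economic Studies}, 89.

Gualdani, C., \& Sinha, S. (2023). Partial identification in matching models for
the marriage market. \emph{Journal of Political Economy}, 131.

Kleitman, D., \& Winston, K. (1982). On the number of graphs without 4-cycles.
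\emph{Discrete Mathematics}, 41.

Kuhn, F., Moscibroda, T., \& Wattenhofer, R. (2006). The price of being
near-sighted. \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}.

Menzel, K. (2015). Large matching markets as two-sided demand systems.
\emph{Econometrica}, 83.

Mossel, E., Oleszkiewicz, K., \& Sen, A. (2013). On reverse hypercontractivity.
\emph{Geometric and Functional Analysis}, 23.

Nutz, M. (2022). \emph{Introduction to entropic optimal transport}. Lecture notes,
Columbia University.

R\"uschendorf, L., \& Thomsen, W. (1993). Note on the Schr\"odinger equation and
$I$-projections. \emph{Statistics and Probability Letters}, 17.

Ruzmaikina, A., \& Aizenman, M. (2005). Characterization of invariant measures at
the leading edge for competing particle systems. \emph{Annals of Probability}, 33.

Saldi, N., Linder, T., \& Y\"uksel, S. (2015). Randomized quantization and source
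coding with constrained output distribution. \emph{IEEE Transactions on
Information Theory}, 61.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional
distribution functions. \emph{Annals of Mathematical Statistics}, 36.

Weissman, T., \& Ordentlich, E. (2005). The empirical distribution of
rate-constrained source codes. \emph{IEEE Transactions on Information Theory}, 51.

}

\end{document}
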